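# Sample-Size Limits of the Learning Equivalence between Quantum Walks and Underdamped Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang showed that one randomized position measurement of a $t$-step coined quantum walk is close in Le Cam distance to one draw from an underdamped Langevin dynamics built on the walk's limit law. We determine how far this extends to $n$ independent runs. We consider the two-state walk on the line with unknown nondegenerate coin and unknown initial coin state, and Langevin draws at equilibrium with negligible regularization.

If the runs are randomized one at a time, or in blocks of bounded size, asymptotic equivalence is attainable if and only if $n=o(t^{1/3})$, whatever Markov kernels are allowed. With blocks of size $B$, where $C\log t\le B\le n$, the condition is $n=o(t^{1/2}B^{1/4})$. With no restriction it is $n=o(t^{2/3})$, and no joint quantum measurement of the runs improves this threshold. For $n\ge\sqrt t$ the deficiency of the walk has exact order $\min(1,n^{3/4}t^{-1/2})$.

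When the initial state is symmetric and only the coin angle is unknown, we treat every regularization level $\epsilon\le 1/2$ and find that the comparison reverses. The Langevin draws can simulate the walk if and only if $n/(t^{2/3}+\epsilon t^2)\to\infty$.

## 1 Introduction

Quantum walks and underdamped Langevin dynamics are two standard sources of quadratic speedup, in quantum search and in classical sampling. Wang [14] proposed to compare them as statistical experiments. In that comparison, the position of a coined walk after $t$ steps, blurred over a small fraction of its range, carries nearly the same information about the walk's parameters as the output of a suitable Langevin dynamics. The theorem of [14] concerns one observation. A remark there says that it extends to several, without saying how many.

Learning uses many observations, so this paper asks for the largest sample size at which the equivalence can hold. We let the randomization be arbitrary, so that a negative answer cannot be blamed on a poor choice of window. The answer depends on how many runs the randomization may look at together. It is $t^{1/3}$ for one run at a time and $t^{2/3}$ for all runs at once. In a one-parameter submodel, the ordering of the two experiments reverses beyond $t^{2/3}$.

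Much is known about a single run. The weak limit is due to Konno [7]; see also Grimmett, Janson and Scudo [3]. Local asymptotics are given in [1, 12] and uniform ones in [8]. Hinrichs and Mittenbühler [4] proved that the Kolmogorov distance to the limit has order $t^{-1/3}$. That rate might suggest that the approximation fails at $n\approx t^{1/3}$, but it gives no lower bound on a Le Cam distance, which allows the data to be transformed. We show that $t^{1/3}$ is a barrier for every run-by-run transformation, and that joint processing passes it.

On the statistical side, Singh, Chandrashekar and Paris [11] found numerically that the Fisher information about the coin grows like $t^2$. Fast estimation of the location of a density singularity is classical [6]. To our knowledge, the thresholds below are new.

We borrow several tools. The Chebyshev formula for the walk is Tate's [13], and the differential equation we derive from it reflects the known link with Jacobi polynomials [1, 7]. Our Fourier expansion of the characteristic function follows [3, 4]. Estimation by Hellinger affinities goes back to Le Cam [9], and estimating a parameter in order to resample is a familiar way to bound a deficiency [2, 9]. We also use the contiguity criterion of Oosterhoff and van Zwet [10].

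Section 2 describes the two models, states the results and discusses their implications. Section 3 lists what remains open. All proofs are in the appendix.

## 2 Main results on quantum walk and Langevin dynamics

### 2.1 Quantum walk

The walker starts at the origin of $\mathbb Z$ with coin state $\varphi\in\mathbb C^2$. Each step applies a unitary matrix $\mathbf U$ to the coin, and then moves the first coin component one site right and the second one site left. As in [14], the parameter is $\theta=(\varphi,\mathbf U)$, where
$$
\varphi=\begin{pmatrix}e^{i\varsigma_1}\cos\vartheta\\ e^{i\varsigma_2}\sin\vartheta\end{pmatrix},\qquad
\mathbf U=\begin{pmatrix}e^{i\gamma_1}a& e^{i\gamma_2}b\\ e^{-i\gamma_2}b&-e^{-i\gamma_1}a\end{pmatrix},\qquad a=\cos\phi,\quad b=\sin\phi .
$$
The parameter space $\Theta$ is given by $\varsigma_j,\gamma_j\in[-\pi/2,\pi/2]$, $\vartheta\in[0,\pi/2]$ and $\phi\in[\kappa,\pi/2-\kappa]$, for a fixed $\kappa\in(0,\pi/4)$. Thus $a$ ranges over $I=[\sin\kappa,\cos\kappa]$. The *symmetric submodel* $\Theta_s\subset\Theta$ has $\gamma_1=\gamma_2=0$ and $\varphi=(1,i)'/\sqrt2$, so that only $a$ is unknown.

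A *run* consists of $t$ steps and a position measurement. Its outcome $X^q_t$ has law $\mathbb P_\theta$, with probability function $p_\theta$ on $\mathbb Z_t=\{-t,-t+2,\dots,t\}$. As $t\to\infty$, $X_t^q/t$ converges weakly to the Konno law $\mathbb Q_\theta$, with density
$$
f_\theta(x)=f_a(x)\Big(1+\frac{mx}{a}\Big),\qquad f_a(x)=\frac{b}{\pi(1-x^2)\sqrt{a^2-x^2}},\qquad |x|<a .
$$
Here $m=a(|\varphi_1|^2-|\varphi_2|^2)+2b\,\mathrm{Re}(e^{i(\gamma_1-\gamma_2)}\varphi_1\bar\varphi_2)\in[-1,1]$. The density in [14] is the mirror image of this one, which affects no deficiency.

### 2.2 Langevin dynamics

Let $\pi(y;\theta)$ be the density that the map $x=ae^{-|y|}\mathrm{sign}(y)$ carries to $f_\theta$. For $0<\epsilon\le1/2$, obtain $\pi_\epsilon$ by replacing $\pi$ with its average on $|y|<-\log(1-\epsilon)$, and put $\pi_0=\pi$. The classical model of [14] is
$$
dY^c_s=V^c_s\,ds,\qquad dV^c_s=-V^c_s\,ds+\nabla\log\pi_\epsilon(Y^c_s;\theta)\,ds+\sqrt2\,d\mathsf B_s ,
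$$
observed through $ae^{-|Y^c|}\mathrm{sign}(Y^c)$, up to a known scale factor.

As in [14], the dynamics enters the analysis only through the law that it samples. A *Langevin draw* will mean an observation at equilibrium, that is, with $Y^c\sim\pi_\epsilon$. We denote its law by $\mathbb Q_{\theta,\epsilon}$. Then $\mathbb Q_{\theta,0}=\mathbb Q_\theta$, and $\mathbb Q_{\theta,\epsilon}$ is within $O(\sqrt\epsilon)$ of it in total variation. If a sampler is uniformly within total variation $e$ of equilibrium, the deficiencies below change by at most $ne$.

### 2.3 Learning equivalence and nonequivalence

Let $\mathcal W^n_t=\{\mathbb P_\theta^n\}$ be the experiment of $n$ independent runs, and $\mathcal L^n_\epsilon=\{\mathbb Q_{\theta,\epsilon}^n\}$ that of $n$ independent draws. For experiments $\mathcal E=\{P_\theta\}$ and $\mathcal F=\{Q_\theta\}$, the deficiency and the Le Cam distance are
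$$
\gimel(\mathcal E,\mathcal F)=\inf_{\mathcal K}\sup_\theta\|\mathcal KP_\theta-Q_\theta\|,\qquad
\mho(\mathcal E,\mathcal F)=\max\{\gimel(\mathcal E,\mathcal F),\gimel(\mathcal F,\mathcal E)\}.
$$
The infimum is over Markov kernels, and $\|\cdot\|$ is total variation, normalized to be at most $1$.

A *randomization with block size $B$* divides the runs into blocks of at most $B$ runs and applies a Markov kernel to each block, independently across blocks. The kernels and their output spaces may depend on $t$, $n$ and the block, but not on $\theta$. The window randomization of [14] is an example with $B=1$. We say that equivalence is *attainable with block size $B$* if some such randomizations $\mathcal R_t$ satisfy
$$
\mho(\mathcal R_t\mathcal W_t^n,\mathcal L_0^n)\to0\qquad\text{as }t\to\infty .
$$
The kernels in the definition of $\mho$ remain unrestricted.

Throughout, $c,C,C_0$ are positive constants depending only on $\kappa$, the symbol $\asymp$ means equality up to such constants, and $t$ exceeds a constant depending only on $\kappa$.

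**Theorem 1.** *Let the parameter space be $\Theta$, and let $n=n_t$ be any sequence.*

1. *For each fixed $B\ge1$, equivalence is attainable with block size $B$ if and only if $n=o(t^{1/3})$.*
2. *If $C_0\log t\le B=B_t\le n$, it is attainable with block size $B$ if and only if $n=o(t^{1/2}B^{1/4})$.*
3. *It is attainable with block size $n$ if and only if $n=o(t^{2/3})$.*

The theorem is unchanged if $\mathcal L_0^n$ is replaced by $\mathcal L^n_\epsilon$ with $n^2\epsilon\to0$. The next result measures the error of unrestricted processing.

**Theorem 2.** *Over $\Theta$,*
$$
c\min(1,n^{3/4}t^{-1/2})\le\gimel(\mathcal W^n_t,\mathcal L^n_0)\le C\big(n^{3/4}t^{-1/2}+n^{1/2}t^{-3/8}\big).
$$
*The lower bound holds for all $n$ and the upper bound for $n\ge C_0\log t$. In particular, the deficiency has order $\min(1,n^{3/4}t^{-1/2})$ for $n\ge\sqrt t$.*

*Moreover, for all $n$ and every joint quantum measurement of the $n$ final states, the law of the outcome is at distance at least $c\min(1,n^{3/2}/t)$ from $\mathbb Q_\theta^n$ for some $\theta\in\Theta$.*

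In the symmetric submodel we can treat all $\epsilon$ and both directions.

**Theorem 3.** *Let the parameter space be $\Theta_s$, let $\epsilon=\epsilon_t\in[0,1/2]$, and put $n^*=t^{2/3}+\epsilon t^2$.*

1. *For $n\ge C_0\log t$,*
$$
\gimel(\mathcal W^n_t,\mathcal L^n_\epsilon)\asymp\min\big\{1,\ n^{3/4}t^{-1/2},\ (n/\epsilon)^{1/2}t^{-1}\big\},
$$
*where the last term is infinite if $\epsilon=0$. In this range, the deficiency tends to zero if and only if $n/n^*\to0$.*
2. *For any sequence $n$, $\gimel(\mathcal L^n_\epsilon,\mathcal W^n_t)\to0$ if and only if $n/n^*\to\infty$.*
3. *For all $n\ge1$, $\mho(\mathcal W^n_t,\mathcal L^n_\epsilon)\ge c$. The same bound therefore holds over $\Theta$.*

With $n=1$, part 3 is the nonequivalence asserted in [14], for equilibrium draws. The argument given there reduces $\Theta$ to one point, over which every deficiency is zero, so part 3 also supplies a proof of that assertion.

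### 2.4 Implications of the thresholds

For $n=o(t^{2/3})$, every learning procedure with bounded loss based on $n$ unregularized Langevin draws has a counterpart based on $n$ runs, with asymptotically the same risk. Beyond this range the statement fails. A comparison of estimation rates suggests the exponent. The interference fringes of the walk determine $a$ to within $1/(t\sqrt n)$, and the edge of the Konno density determines it to within $n^{-2}$. These rates cross at $n=t^{2/3}$.

To reach this threshold, one must rebuild from the fringes an edge far sharper than the walk's own wavefront, while keeping the information about the initial state. Our randomization estimates $a$ from the other runs in a block and uses the estimate to convert each run into a draw.

The threshold $t^{1/3}$ has a different cause. As a function of $a$, the likelihood of a Langevin draw $x$ vanishes for $a<|x|$ and is large just beyond. The likelihood of a run solves a second-order differential equation in $a$, which forbids such one-sided behavior at scales below $t^{-2/3}$. Products of boundedly many likelihoods, and their mixtures, inherit this restriction. A sample of $n$ draws resolves the scale $n^{-2}$, so the two experiments separate at $n=t^{1/3}$.

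These results compare information and not running time. No cost is charged for bringing the Langevin dynamics to equilibrium.

## 3 Concluding remarks

The learning equivalence between quantum walks and underdamped Langevin dynamics has sharp limits in sample size, and pooling the runs raises the exponent from $1/3$ to $2/3$.

Three cases remain open. Theorem 1 does not cover block sizes that diverge more slowly than $\log t$. Over the full space $\Theta$, the bounds of Theorem 2 do not match for $n\ll\sqrt t$. Finally, our lower bounds for non-negligible $\epsilon$ hold over $\Theta$, but the matching upper bounds are proved only over $\Theta_s$.

## Appendix: Proofs of Theorems 1–3

### A1. Notation, the Konno law, and the proof plan

Sections A2–A4 study the walk, A5 constructs the randomizations, A6 and A7 prove the lower bounds, and A8 proves Theorem 3.

On $\Theta_s$ we write $\mathbb P_a$, $\mathbb Q_a$ and $\mathbb Q_{a,\epsilon}$. Put $a_0=1/\sqrt2$, an interior point of $I$. Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, so that $H^2/2\le\|P-Q\|\le H$. Both $H^2$ and total variation are subadditive over products, and
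$$
\prod_j(1-\|P_j-Q_j\|)\le1-\Big\|\bigotimes_jP_j-\bigotimes_jQ_j\Big\|\le\prod_j\big(1-\tfrac12H^2(P_j,Q_j)\big).\tag{1}
$$

**Lemma 1.** *Put $D_\epsilon(\delta)=\delta/\sqrt{\epsilon+\delta}$. For $a<a+\delta$ in $I$,*
$$
cD_\epsilon(\delta)\le\mathbb Q_{a+\delta,\epsilon}(|x|>a)\le\|\mathbb Q_{a+\delta,\epsilon}-\mathbb Q_{a,\epsilon}\|\le CD_\epsilon(\delta).
$$

*Proof.* Under $\mathbb Q_a$ the sign of $x$ is fair and independent of $y=\log(a/|x|)$, which has density
$$
\frac{2be^{-y}}{\pi(1-a^2e^{-2y})\sqrt{1-e^{-2y}}},\qquad y>0 .
$$
This density is decreasing, and its logarithmic derivative in $a$ is bounded. Regularization preserves both properties and makes the density of order $(y+\epsilon)^{-1/2}$ on bounded intervals.

Passing from $a$ to $a+\delta$ therefore changes the shape of the law of $-\log|x|$ by $O(\delta)$ in total variation, and shifts it by $\ell=\log(1+\delta/a)\asymp\delta$. Shifting a decreasing density on $(0,\infty)$ by $\ell$ moves it in total variation by the mass of $(0,\ell)$. That mass has order $D_\epsilon(\delta)\ge c\delta$. $\square$

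### A2. A differential equation in the coin parameter

Let $\sigma_x,\sigma_y,\sigma_z$ be the Pauli matrices, and put
$$
\mathbf D(z)=\mathrm{diag}(z,z^{-1}),\qquad \mathbf R=\begin{pmatrix}a&b\\-b&a\end{pmatrix},\qquad \mathbf N=a\sigma_z+b\sigma_x .
$$
The state after $t$ steps has generating function $(\mathbf D(z)\mathbf U)^t\varphi$. We have $\mathbf U=i\mathbf D(\zeta_1)\mathbf R\mathbf D(\zeta_2)$, with $\zeta_1=-ie^{i(\gamma_1+\gamma_2)/2}$ and $\zeta_2=e^{i(\gamma_1-\gamma_2)/2}$. Hence
$$
(\mathbf D(z)\mathbf U)^t=i^t\mathbf D(\zeta_2)^{-1}(\mathbf D(\zeta_1\zeta_2z)\mathbf R)^t\mathbf D(\zeta_2).
$$
So $p_\theta$ is the position law of the walk with coin $\mathbf R$ and initial state $\tilde\varphi=\mathbf D(\zeta_2)\varphi$. We have $m=\langle\tilde\varphi,\mathbf N\tilde\varphi\rangle$, and we set $m'=\langle\tilde\varphi,i\mathbf N\sigma_y\tilde\varphi\rangle$. On $\Theta_s$, $\tilde\varphi$ is an eigenvector of $\sigma_y$, so $m=m'=0$.

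With $T_t$ the Chebyshev polynomial, define $g=g_k(a)$, $h$ and $v$ by
$$
T_t(a\cos\xi)=\sum_{k\in\mathbb Z_t}g_k(a)e^{ik\xi},\qquad h=\frac bt\,\partial_ag,\qquad v=\frac{k}{at}.
$$

**Lemma 2.** *Let $s_a(k)=(1+v^2)g^2+h^2$. Then*
$$
p_\theta(k)=s_a(k)+2mvg^2+2m'vgh,\tag{2}
$$
$$
\partial_a^2g+\frac1a\partial_ag+\frac{t^2(1-v^2)}{b^2}\,g=0.\tag{3}
$$
*For all $k\in\mathbb Z_t$ and $a\in I$ we have $s_a(k)>0$ and*
$$
|\partial_a\log s_a(k)|\le Ct,\qquad|\partial_a^2\log s_a(k)|\le Ct^2.\tag{4}
$$

*Proof.* The matrix
$$
\mathbf W(\xi)=\mathbf D(e^{i\xi})\mathbf R=a\cos\xi\,\mathbf I+i\sin\xi\,\mathbf N+ib\cos\xi\,\sigma_y
$$
has determinant $1$ and trace $2w$, where $w=a\cos\xi$. Thus $\mathbf W^t=T_t(w)\mathbf I+t^{-1}T_t'(w)(\mathbf W-w\mathbf I)$.

Differentiating $T_t(w)$ in $\xi$ and in $a$ shows that the $k$th Fourier coefficient of $\mathbf W^t$ is $g(\mathbf I+v\mathbf N)+ih\sigma_y$. Since $\mathbf N^2=\mathbf I$ and $\mathbf N$ anticommutes with $\sigma_y$, this gives (2).

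For $F=T_t(a\cos\xi)$ we have $a^{-2}[(a\partial_a)^2+\partial_\xi^2]F=T_t''$ and $(a\partial_a)^2F=w^2T_t''+wT_t'$. Chebyshev's equation $(1-w^2)T_t''-wT_t'+t^2T_t=0$ then gives (3). Equivalently,
$$
\partial_ag=\frac tb\,h,\qquad\partial_ah=-\frac tb(1-v^2)g-\frac{h}{ab^2}.\tag{5}
$$
The coefficient of $a^t$ in $g_k$ is nonzero, so the solution $(g,h)$ of this linear system never vanishes. Since $|v|\le1/a$, we have $s_a\asymp g^2+h^2$, and (5) gives (4). $\square$

As $g_{-k}=g_k$, multiplying $X_t^q$ by an independent fair sign gives the law $\mathbb P_a$, with probability function $s_a$, for every $\theta\in\Theta$.

By (4), $H(\mathbb P_a,\mathbb P_{a'})\le Ct|a-a'|$ and $s_{a+\delta}^2\le e^{Ct^2\delta^2}s_as_{a+2\delta}$. By Cauchy–Schwarz, every function $F\ge0$ of at most $B$ runs therefore satisfies
$$
(E_{a+\delta}F)^2\le e^{CBt^2\delta^2}\,E_aF\;E_{a+2\delta}F.\tag{6}
$$

### A3. Smoothing estimates for the quantum walk

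Fix a smooth even density $\rho$, supported on $[-1,1]$ and positive inside. Let $Z\sim\rho$ be independent of everything else, and let $\rho_\eta$ be the density of $\eta Z$. Let $q_\eta$ be the density of $X^q_t/t+\eta Z$, and put
$$
\Delta_\eta=q_\eta-f_\theta*\rho_\eta,\qquad e_\eta=(\eta t)^{-1}+(\eta^3t^2)^{-1}.
$$

**Lemma 3.** *For all $\theta\in\Theta$ and $\eta>0$,*
$$
\|\Delta_\eta\|_2\le Ce_\eta,\qquad\|\Delta_\eta\|_\infty\le C\eta^{-1/2}e_\eta,\qquad\sup_y\Big|\int_{-\infty}^y\Delta_\eta\Big|\le C\eta^{1/2}e_\eta.\tag{7}
$$
*For $\eta=t^{-2/3}$ we also have*
$$
\|q_\eta-f_\theta\|_1\le Ct^{-1/3}.\tag{8}
$$

*Proof.* Put $\omega(\xi)=\arccos(a\cos\xi)$. Then $\mathbf W=\sum_\pm e^{\pm i\omega}\Pi_\pm$, with orthogonal projections
$$
\Pi_\pm=\frac12\Big[\mathbf I\pm\Big(\frac{\omega'}{a}\mathbf N+\frac{b\cos\xi}{\sin\omega}\sigma_y\Big)\Big].
$$
Since $\sin\omega\ge b$, each derivative of $\omega$ and $\Pi_\pm$ is bounded uniformly in $a\in I$.

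*Step 1: image measures.* For $|x|<a$, the equation $\omega'(\xi)=x$ has the two solutions $\xi_x$ and $\pi-\xi_x$, where
$$
\xi_x=\arcsin\frac{bx}{a\sqrt{1-x^2}},\qquad \omega''(\xi_x)=-\omega''(\pi-\xi_x)=\frac1{\pi f_a(x)}.
$$
For a periodic $C^1$ function $\Gamma$, the image of $\Gamma\,d\xi/2\pi$ under $\omega'$ thus has density $\mu_\Gamma=\frac12f_a\,[\Gamma(\xi_x)+\Gamma(\pi-\xi_x)]$.

This density and its derivative are bounded by $C\|\Gamma\|_{C^1}$ times $(a-|x|)^{-1/2}$ and $(a-|x|)^{-3/2}$, respectively. Treating separately the points within $2|y|$ of $\pm a$, we get
$$
\|\mu_\Gamma(\cdot-y)-\mu_\Gamma\|_1\le C\|\Gamma\|_{C^1}|y|^{1/2},\qquad|\hat\mu_\Gamma(u)|\le C\|\Gamma\|_{C^1}|u|^{-1/2}.\tag{9}
$$
The second bound follows from the first with $y=\pi/u$.

*Step 2: the characteristic function.* Let $\nu=u/(2t)$ and $r=\omega(\xi+\nu)-\omega(\xi-\nu)-2\nu\omega'(\xi)$. Parseval's identity gives
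$$
Ee^{iuX_t^q/t}=\sum_\pm\int e^{\pm iu\omega'(\xi)}A_\pm(\xi,u)\frac{d\xi}{2\pi}+\mathsf E(u),\tag{10}
$$
where $A_\pm=e^{\pm itr}\langle\Pi_\pm(\xi-\nu)\tilde\varphi,\Pi_\pm(\xi+\nu)\tilde\varphi\rangle$ and $\mathsf E$ collects the two cross terms.

The cross terms have phases $\pm t[\omega(\xi+\nu)+\omega(\xi-\nu)]$. Their amplitudes have $C^1$ norm $O(|\nu|)$, because $\Pi_+\Pi_-=0$. Since $|\omega'|+|\omega''|\ge c$, van der Corput's lemma bounds them by $C|\nu|t^{-1/2}$ when $|\nu|\le c$. For larger $\nu$ they are bounded by a constant. Hence
$$
|\mathsf E(u)|\le C(|u|t^{-3/2}+|u|^3t^{-3}).\tag{11}
$$

By Step 1, the images of $A_\pm(\xi,0)\,d\xi/2\pi$ under $\pm\omega'$ add up to $f_\theta$, the $\sigma_y$ terms cancelling between $\xi_x$ and $\pi-\xi_x$. Taylor's formula gives $|\partial_\xi^i\partial_\nu^jr|\le C|\nu|^{3-j}$ for $i\le1$ and $j\le2$. So
$$
\|A_\pm(\cdot,u)-A_\pm(\cdot,0)\|_{C^1}\le C(|u|/t+|u|^3/t^2).
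$$
Combining this with (9)–(11) yields
$$
|Ee^{iuX_t^q/t}-\hat f_\theta(u)|\le C(|u|^{1/2}t^{-1}+|u|^{5/2}t^{-2})
$$
for $|u|\le t$, and the bound is trivial for $|u|>t$. Multiply by $\hat\rho(\eta u)$, which decays rapidly. Plancherel's theorem and Fourier inversion give (7).

*Step 3: total variation.* Let $\eta=t^{-2/3}$, and define $\Gamma_\pm$ by
$$
\int e^{iwz}\Gamma_\pm(\xi,z)\,dz=\hat\rho(w)A_\pm(\xi,w/\eta).
$$
Now $\nu=wt^{-1/3}/2$. So for $i\le1$ and $j\le2$, the derivatives $\partial_\xi^i\partial_w^jA_\pm(\xi,w/\eta)$ are bounded by a fixed polynomial in $|w|$. It follows that $\|\Gamma_\pm(\cdot,z)\|_{C^1}\le C/(1+z^2)$.

Let $\mu_{\pm,z}$ be the density of the image of $\Gamma_\pm(\xi,z)\,d\xi/2\pi$ under $\pm\omega'$. Since $\int\Gamma_\pm\,dz=A_\pm(\xi,0)$, formula (10) gives
$$
q_\eta-f_\theta=\sum_\pm\int[\mu_{\pm,z}(\cdot-\eta z)-\mu_{\pm,z}]\,dz+\mathsf e,\qquad\hat{\mathsf e}(u)=\hat\rho(\eta u)\mathsf E(u).
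$$
By (9), the sum has $L^1$ norm at most $C\sqrt\eta$. By (11), $\|\mathsf e\|_2\le Ct^{-1/2}$. The left side is supported in $[-2,2]$, so (8) follows. $\square$

### A4. Estimating the coin from the fringes

**Lemma 4.** *For $a,a'\in I$,*
$$
\|\mathbb P_a-\mathbb P_{a'}\|\ge c\min(1,t|a-a'|).\tag{12}
$$
*There is a constant $C_1$ such that $j\ge C_1\log t$ runs yield an estimator $\hat a\in I$ with*
$$
\sup_{\theta\in\Theta}E_\theta|\hat a-a|\le\frac{C}{t\sqrt j}.\tag{13}
$$

*Proof.* Choose $J=[x_1,2x_1]$ with $0<2x_1<\sin\kappa$, so small that $\xi_x\le\pi/8$ for all $x\in J$ and $a\in I$. Let $x=k/t\in J$ and $\Phi(x,a)=\omega(\xi_x)-x\xi_x$. Then $\partial_x\Phi=-\xi_x$ and $\partial_a\Phi=-\sqrt{1-v^2}/b$.

Since $\omega(\xi+\pi)=\pi-\omega(\xi)$ and $k\equiv t\pmod 2$, we have $g=\int e^{it(\omega(\xi)-x\xi)}d\xi/2\pi$. The two stationary points are uniformly nondegenerate. As in [12], stationary phase [5, Theorem 7.7.5], applied to this integral and to its $a$-derivative, gives uniformly on $J\times I$
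$$
\begin{aligned}
g&=\sqrt{2f_a/t}\,\cos(t\Phi+\pi/4)+O(t^{-3/2}),\\
h&=\sqrt{2f_a(1-v^2)/t}\,\sin(t\Phi+\pi/4)+O(t^{-3/2}).
\end{aligned}\tag{14}
$$
By (5) and (14),
$$
\partial_as_a=\frac{4t}{b}v^2gh+O(g^2+h^2)=-\frac2t\,\partial_a\big(v^2f_a\sin2t\Phi\big)+O(t^{-1}).
$$
Integrating from $a$ to $a'=a+\delta$ gives
$$
s_{a'}(k)-s_a(k)=-\frac4t\,v^2f_a(x)\cos\alpha(x)\sin\beta(x)+O(\delta/t),
$$
where $\alpha=t[\Phi(x,a')+\Phi(x,a)]$ and $\beta=t[\Phi(x,a')-\Phi(x,a)]$.

Between neighboring sites of $\mathbb Z_t$, the phase $\alpha$ changes by an amount in $[c,\pi/2]$. So $|\cos\alpha|\ge c$ at one of any two neighbors. Also $|\beta|\le Ct\delta$ and $\beta'(x)\asymp t\delta$, so $\beta$ changes by $O(\delta)$ between neighbors. Therefore
$$
\sum_k|s_{a'}(k)-s_a(k)|\ge c\int_J|\sin\beta|\,dx-C\delta\ge c\min(1,t\delta)-C\delta.
$$
This proves (12) when $\delta$ is below a small constant $\delta_0$. For $\delta\ge\delta_0$, (8) and Lemma 1 give $\|\mathbb P_a-\mathbb P_{a'}\|\ge c\sqrt{\delta_0}-Ct^{-1/3}$.

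For (13), multiply the outcomes by independent fair signs, so that they have law $\mathbb P_a$. Let $\hat a$ maximize their likelihood over a grid in $I$ of mesh $\ell=1/(t\sqrt j)$, and let $a_*$ be the grid point nearest to $a$.

By (4), $|s_a/s_{a_*}-1|\le C/\sqrt j$. So $d\mathbb P_a^j/d\mathbb P_{a_*}^j$ has bounded second moment under $\mathbb P^j_{a_*}$. Use Cauchy–Schwarz, then Markov's inequality for the square root of the likelihood ratio, and then (12):
$$
\mathbb P_a^j(\hat a=a_*+i\ell)\le C\big(1-\tfrac12H^2(\mathbb P_{a_*},\mathbb P_{a_*+i\ell})\big)^{j/2}\le Ce^{-c\min(j,i^2)} .
$$
The grid has $O(t\sqrt j)$ points. Hence $E|\hat a-a|/\ell\le C+Ct^2je^{-cj}$, which is bounded if $C_1$ is large. $\square$

### A5. The upper bounds in Theorems 1 and 2

**Lemma 5.** *There are Markov kernels $\mathcal M_a$, $a\in I$, from $\mathbb Z_t$ to $\mathbb R$ such that, for every $\theta\in\Theta$ with coin parameter $a$ and every $a'\in I$,*
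$$
H^2(\mathcal M_a\mathbb P_\theta,\mathbb Q_\theta)\le Ct^{-3/4},\tag{15}
$$
$$
\sum_kp_\theta(k)\,\|\mathcal M_{a'}(k,\cdot)-\mathcal M_a(k,\cdot)\|\le C\big(|a-a'|^{1/2}+t^{1/2}|a-a'|\big).\tag{16}
$$

*Proof.* Take $\eta=t^{-1/2}$, so that $e_\eta=2t^{-1/2}$. Let $\ell_a(y)=y$ for $|y|<a$, and $\ell_a(y)=\pm\infty$ for $\pm y\ge a$.

Let $V\sim f_a$ and $V^*=V+\eta Z$. Let $\mathcal K_a(l,\cdot)$ be the conditional law of $V$ given $\ell_a(V^*)=l$, defined arbitrarily outside the range of $\ell_a$. On input $k$, the kernel $\mathcal M_a$ forms $Y=k/t+\eta Z$ and draws from $\mathcal K_a(\ell_a(Y),\cdot)$.

*Proof of (15).* Since $f_\theta(x)\ge c(a-|x|)^{1/2}$ on $(-a,a)$, we have $f_\theta*\rho_\eta\ge c\sqrt\eta$ there. By (7), the images of $q_\eta$ and $f_\theta*\rho_\eta$ under $\ell_a$ are at squared Hellinger distance at most
$$
C\eta^{-1/2}\|\Delta_\eta\|_2^2+\Big|\int_a^\infty\Delta_\eta\Big|+\Big|\int_{-\infty}^{-a}\Delta_\eta\Big|\le Ct^{-3/4}.
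$$
It remains to find the output law when $Y$ has density $f_\theta*\rho_\eta$.

Let $V'$ be a conditionally independent copy of $V$ given $\ell_a(V^*)$. Then $V'\sim f_a$ and $|V-V'|\le2\eta$. The output has the law of $V'$ after reweighting by $1+mV/a$. Its density is therefore $f_a(x)(1+m\bar x/a)$, where $\bar x=E(V\mid V'=x)$ is within $2\eta$ of $x$. Since $1+mx/a\ge(a-|x|)/a$, the squared Hellinger distance from $f_\theta$ is at most
$$
C\int f_a(x)\min\Big(\eta,\frac{\eta^2}{a-|x|}\Big)dx\le C\eta^{3/2}=Ct^{-3/4}.
$$
The triangle inequality gives (15).

*Proof of (16).* We may assume that $\delta=|a-a'|\le\eta/2$, since otherwise the bound is trivial. Put
$$
d(y)=\|\mathcal K_{a'}(\ell_{a'}(y),\cdot)-\mathcal K_a(\ell_a(y),\cdot)\|.
$$
The left side of (16) is at most $\int d(y)q_\eta(y)\,dy$, and $d$ is constant on each half-line $\pm y\ge a+\eta/2$.

The density $f_a*\rho_\eta$ of $V^*$ is at least $c$ on $|y|\le a+\eta/2$, and it gives each half-line mass at least $c\sqrt\eta$. By (7) and $f_\theta\le2f_a$, we conclude that $\int d(y)q_\eta(y)\,dy\le C\,Ed(V^*)$.

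Every interval of length $\delta$ has $f_a$-mass at most $C\sqrt\delta$, so $P(\ell_a(V^*)\ne\ell_{a'}(V^*))\le C\sqrt\delta$. Together with Lemma 1, this shows that the joint law of $(\ell_a(V^*),V)$ is within $C\sqrt\delta$ of the corresponding joint law for $a'$.

For any two joint laws $\mu\otimes\mathcal K$ and $\mu'\otimes\mathcal K'$, the triangle inequality gives
$$
\int\|\mathcal K(l,\cdot)-\mathcal K'(l,\cdot)\|\,\mu(dl)\le2\|\mu\otimes\mathcal K-\mu'\otimes\mathcal K'\|.
$$
Applying this, and again discarding the event $\ell_a(V^*)\neq\ell_{a'}(V^*)$, we obtain $Ed(V^*)\le C\sqrt\delta$. $\square$

We now construct the randomizations. By (8), applying $k\mapsto k/t+t^{-2/3}Z$ to each run produces a law within $Cnt^{-1/3}$ of $\mathbb Q_\theta^n$. This proves sufficiency in Theorem 1(1).

Next let $C_0=3C_1$ and $C_0\log t\le B\le n$. Divide the runs $X_1,\dots,X_n$ into $\lceil n/B\rceil$ blocks of nearly equal size. Let $\hat a_i$ be the estimator of Lemma 4, computed from the *other* runs in the block of run $i$. There are at least $B/3$ of these. Given the data and the estimates, draw the outputs independently from $\mathcal M_{\hat a_i}(X_i,\cdot)$.

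Compare this with the procedure that uses $\mathcal M_a$ with the true $a$. Conditionally, the two output laws are at distance at most $\sum_i\|\mathcal M_{\hat a_i}(X_i,\cdot)-\mathcal M_a(X_i,\cdot)\|$. Since $\hat a_i$ is independent of $X_i$, (16), (13) and Jensen's inequality bound the expectation of each term by $Ct^{-1/2}B^{-1/4}$. By (15), the output law is therefore within
$$
C\big(nt^{-1/2}B^{-1/4}+n^{1/2}t^{-3/8}\big)\tag{17}
$$
of $\mathbb Q_\theta^n$, uniformly over $\Theta$.

If $n=o(t^{1/2}B^{1/4})$ and $B\le n$, then $n=o(t^{2/3})$, so (17) tends to zero. This proves sufficiency in Theorem 1(2). Taking $B=n$ gives the upper bound in Theorem 2. It also gives sufficiency in Theorem 1(3), where we use the first construction when $n<C_0\log t$.

### A6. The lower bounds in Theorem 2

We work on $\Theta_s$ and allow any $\epsilon\in[0,1/2]$. Let $A=\{\max_i|x_i|>a_0\}$ and $u(\delta)=\mathbb Q^n_{a_0+\delta,\epsilon}(A)$. Then $u(0)=0$, and Lemma 1 gives
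$$
u(\delta)\asymp\min(1,nD_\epsilon(\delta)).\tag{18}
$$
Suppose that a kernel simulates $\mathcal L_\epsilon^n$ from $\mathcal W_t^n$ with error $e$. Let $F$ be the conditional probability that its output lies in $A$. With $\delta=1/(t\sqrt n)$, inequality (6) gives
$$
(u(\delta)-e)_+^2\le Ce\,(u(2\delta)+e).
$$
Since $u(2\delta)\le Cu(\delta)$, this forces $e\ge cu(\delta)$. Hence, for all $n$,
$$
\gimel(\mathcal W_t^n,\mathcal L_\epsilon^n)\ge c\min\Big\{1,\,nD_\epsilon\Big(\frac1{t\sqrt n}\Big)\Big\}\asymp\min\big\{1,\,n^{3/4}t^{-1/2},\,(n/\epsilon)^{1/2}t^{-1}\big\}.\tag{19}
$$
With $\epsilon=0$, this is the lower bound in Theorem 2. It also gives necessity in Theorem 1(3), because randomizing the runs cannot reduce their deficiency.

Now consider a joint quantum measurement with error $e$. The final states at $a_0$ and $a_0+\delta$ differ by at most $Ct\delta$ in norm, so their $n$-fold tensor powers are at trace distance at most $C\sqrt n\,t\delta$. By (18),
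$$
2e\ge c\min(1,n\sqrt\delta)-C\sqrt n\,t\delta.
$$
Take $\delta=\lambda\min(nt^{-2},n^{-2})$ with $\lambda\le1$. The right side is then at least $(c\sqrt\lambda-C\lambda)\min(1,n^{3/2}/t)$. Choosing $\lambda$ small completes the proof of Theorem 2.

### A7. Necessity in Theorem 1(1) and 1(2)

The next lemma says that the likelihood of a bounded block has no sharp edge.

**Lemma 6.** *Fix $B,K,L\ge1$. Suppose that $\delta>0$, $a_0\pm\delta\in I$ and $t^2\delta^3\le K$. Then there is a set $S\subset\mathbb Z_t$ with*
$$
\mathbb P_{a_0+\delta}(S^c)\le CK^{3/2}L^{-1/2}\sqrt\delta
$$
*such that, for all $j\le B$ and $k_1,\dots,k_j\in S$,*
$$
\prod_{i=1}^js_{a_0+\delta}(k_i)\le\frac{C'}{\delta}\int_{a_0-\delta}^{a_0}\prod_{i=1}^js_a(k_i)\,da .
$$
*Here and below, $C'$ denotes constants depending only on $\kappa,B,K,L$.*

*Proof.* If $t\delta\le1$, take $S=\mathbb Z_t$ and use (4). Otherwise put $\eta=L/(t\delta)^2$ and $S=\{k:|k|/t\le a_0+\delta+2\eta\}$. At $a=a_0+\delta$, the density $f_a*\rho_\eta$ vanishes for $|y|>a+\eta$. So (7) gives
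$$
\mathbb P_{a_0+\delta}(S^c)\le C\eta^{1/2}e_\eta=C(L^{-1/2}\delta+L^{-5/2}t^3\delta^5).
$$
This is the required bound, since $t^3\delta^5\le K^{3/2}\sqrt\delta$.

Fix $k\in S$. Put $a=a_0+\delta z$ for $|z|\le1$, and $G(z)=\sqrt a\,g_k(a)$. By (3),
$$
G''+\lambda G=0,\qquad\lambda(z)=\frac{(t\delta)^2(1-v^2)}{b^2}+\frac{\delta^2}{4a^2}.
$$
We have $|\lambda'|\le CK$, and $\lambda(1)\ge-CL$ because $k\in S$. So $\mu=\max(1,\lambda(1))$ satisfies $\mu\le C(t\delta)^2$ and $|\lambda-\mu|\le C'$ on $[-1,1]$.

Introduce Prüfer variables by $\sqrt\mu\,G=E\sin\chi$ and $G'=E\cos\chi$, with $E>0$. They satisfy
$$
(\log E)'=\frac{\mu-\lambda}{\sqrt\mu}\sin\chi\cos\chi,\qquad\chi'=\sqrt\mu+\frac{\lambda-\mu}{\sqrt\mu}\sin^2\chi .
$$
Thus $E(z)\ge E(1)/C'$ and $|\chi'|\le C'\sqrt\mu$.

If $w>0$ is small enough, then $\chi'\ge\sqrt\mu/2$ wherever $|\sin\chi|\le w$. Each of these bands around a multiple of $\pi$ is therefore crossed at most once, in time at most $Cw/\sqrt\mu$, and at most $C'\sqrt\mu$ bands are met. So the set $\{z:|\sin\chi|\le w\}$ has measure at most $C'w$. Choose $w$ so that this is at most $1/(2B)$.

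Outside that set,
$$
s_a(k)\ge G(z)^2\ge \frac{E(1)^2}{C'\mu}.
$$
On the other hand,
$$
s_{a_0+\delta}(k)\le C\Big(G(1)^2+\frac{G'(1)^2}{(t\delta)^2}\Big)\le \frac{CE(1)^2}{\mu} .
$$
Hence $s_a(k_i)\ge s_{a_0+\delta}(k_i)/C'$ holds for all $i\le j$ on a set of $z\in[-1,0]$ of measure at least $1/2$. Integrating over this set proves the lemma. $\square$

Recall that $Q_t$ is contiguous to $P_t$, written $Q_t\triangleleft P_t$, if $P_t(A_t)\to0$ implies $Q_t(A_t)\to0$. The criterion of [10] states that $\bigotimes_jQ_{tj}\triangleleft\bigotimes_jP_{tj}$ if and only if
$$
\sum_jH^2(P_{tj},Q_{tj})=O(1)\quad\text{and}\quad\sum_jQ_{tj}\Big(\frac{dQ_{tj}}{dP_{tj}}\ge c_t\Big)\to0\ \text{ for every }c_t\to\infty.\tag{20}
$$

Suppose that equivalence is attained although the stated condition on $n$ fails. Pass to a subsequence on which $n/t^{1/3}$ is bounded away from zero in part 1, or $n/(t^{1/2}B^{1/4})$ is in part 2. Restrict to $\Theta_s$ and put $\delta=n^{-2}$. Let $R_{j,a}$ be the law of the $j$th randomized block, and let $R_a=\bigotimes_jR_{j,a}$.

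Since the Le Cam distance tends to zero, each test in $\{R_a\}$ or $\{\mathbb Q_a^n\}$ is matched by a test in the other, up to $o(1)$ uniformly in $a$. So the two experiments have the same total variation distances up to $o(1)$, and the same contiguity relations along sequences of parameters.

By (18), $\mathbb Q^n_{a_0+\delta}$ is not contiguous to $\mathbb Q^n_{a_0}$. We will reach a contradiction by verifying (20) for $R_{a_0+\delta}\triangleleft R_{a_0}$.

For $i=1,2$, Lemma 1 and (1) give $1-\|\mathbb Q^n_{a_0}-\mathbb Q^n_{a_0+i\delta}\|\ge(1-C/n)^n\ge c$. Transferring this to $R_a$ and using (1) again,
$$
\sum_jH^2(R_{j,a_0},R_{j,a_0+i\delta})=O(1),\qquad i=1,2.\tag{21}
$$
Fix $c_t\to\infty$, and put
$$
A_j=\{dR_{j,a_0+\delta}/dR_{j,a_0}\ge c_t\},\qquad \Lambda(a)=\sum_jR_{j,a}(A_j).
$$
By (21), $\Lambda(a_0)\le(\sqrt{c_t}-1)^{-2}\,O(1)\to0$. It remains to show that $\Lambda(a_0+\delta)\to0$.

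*Part 2.* Here $Bt^2\delta^2=O(1)$. By (6) and Cauchy–Schwarz,
$$
\Lambda(a_0+\delta)^2\le O(1)\,\Lambda(a_0)\,\Lambda(a_0+2\delta).
$$
The inequality $Q(A)\le2P(A)+2H^2(P,Q)$ and (21) give $\Lambda(a_0+2\delta)=O(1)$. So $\Lambda(a_0+\delta)\to0$.

*Part 1.* Here $t^2\delta^3\le K$ for some constant $K\ge1$. Let $a_t$ maximize $\Lambda$ on $[a_0-\delta,a_0]$.

We first check that $\mathbb Q^n_{a_t}\triangleleft\mathbb Q^n_{a_0}$. Lemma 1 gives $nH^2(\mathbb Q_{a_t},\mathbb Q_{a_0})\le C$. Also
$$
\frac{f_{a_t}(x)}{f_{a_0}(x)}\le C\Big(1+\frac{\delta}{a_t-|x|}\Big)^{1/2},\qquad |x|<a_t .
$$
So for large $M$, this ratio exceeds $M$ with $\mathbb Q_{a_t}$-probability at most $C\sqrt\delta/M=C/(nM)$. Thus (20) holds, and consequently $R_{a_t}\triangleleft R_{a_0}$.

The event that some block falls in its set $A_j$ has probability at most $\Lambda(a_0)\to0$ under $R_{a_0}$. Under $R_{a_t}$ it has probability at least $1-e^{-\Lambda(a_t)}$. Hence $\Lambda(a_t)\to0$.

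Now apply Lemma 6 to each block, and use a union bound for the runs outside $S$:
$$
\Lambda(a_0+\delta)\le C'\Lambda(a_t)+n\,\mathbb P_{a_0+\delta}(S^c)\le o(1)+CK^{3/2}L^{-1/2}.
$$
Since $L$ is arbitrary, $\Lambda(a_0+\delta)\to0$. This completes the proof of Theorem 1.

### A8. Proof of Theorem 3

*Part 1.* The lower bound is (19). For the upper bound, compute $\hat a$ from all $n$ runs and output a sample from $\mathbb Q^n_{\hat a,\epsilon}$. We have $D_\epsilon(\tau\delta)\le\max(1,\tau)D_\epsilon(\delta)$. So Lemma 1 and (13) bound the error by
$$
Cn\,ED_\epsilon(|\hat a-a|)\le CnD_\epsilon\big(1/(t\sqrt n)\big),
$$
which matches (19).

*Part 2, sufficiency.* From the draws compute $\tilde a=\max(\sin\kappa,|x_1|,\dots,|x_n|)\le a$, and output a sample from $\mathbb P^n_{\tilde a}$. Lemma 1 gives $P(a-\tilde a>\delta)\le e^{-cnD_\epsilon(\delta)}$. Therefore $E(a-\tilde a)\le C(n^{-2}+\sqrt\epsilon/n)$. The error is at most
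$$
C\sqrt n\,t\,E(a-\tilde a)\le C\big(tn^{-3/2}+t\sqrt{\epsilon/n}\big),
$$
which tends to zero when $n/n^*\to\infty$.

*Part 2, necessity.* Fix $L\ge1$ and suppose that $n\le Ln^*$. Then $nD_\epsilon(1/(t\sqrt n))\le C_L$, where $C_L$ depends only on $L$ and $\kappa$. Put $\delta=\tau/(t\sqrt n)$ for a constant $\tau\ge1$. For large $t$, Lemma 1, (12) and (1) give
$$
1-\|\mathbb Q^n_{a_0,\epsilon}-\mathbb Q^n_{a_0+\delta,\epsilon}\|\ge e^{-C_L\tau},\qquad
1-\|\mathbb P^n_{a_0}-\mathbb P^n_{a_0+\delta}\|\le e^{-c\min(n,\tau^2)} .
$$
Choose $\tau$ so that $e^{-c\tau^2}\le\frac12e^{-C_L\tau}$.

If $n\ge\tau^2$, the distance between the two walk laws exceeds that between the two Langevin laws by at least $\frac12e^{-C_L\tau}$. If $n<\tau^2$, the former is at least $c$, while the latter is at most $Cn\sqrt\delta$, which tends to zero. Markov kernels do not increase total variation, so $\gimel(\mathcal L^n_\epsilon,\mathcal W^n_t)$ is at least half of this gap. It is therefore bounded below by a positive constant depending only on $L$ and $\kappa$.

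*Part 3.* Use the last bound with $L=1$ when $n\le n^*$, and (19) when $n\ge n^*$. $\square$

*Remark.* The reversal in part 2 cannot hold over all of $\Theta$. The Langevin draws depend on $\theta$ only through $(a,m)$. By (14) and the argument with neighboring sites in A4, $\sum_k|vgh|\ge c$. So (2) shows that, at $m=0$, the laws of a single run for $m'=0$ and $m'=1$ are at distance at least $c$, while the corresponding Langevin laws coincide.
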